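# Graph-based Semi-supervised Learning: Pointwise Smoothness Enables Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness of labels on a graph can be required in aggregate or at every point. Fang, Chang and Lauw (2014) argued for the pointwise form. We prove that it is fundamentally stronger. Suppose that the label distribution of each point is within $\alpha$ of that of a random neighbor, and let $k$ count the Laplacian eigenvalues below a constant multiple of $\alpha$. If the likeliest label everywhere has probability bounded above $2/3$ by a constant margin, then $O(k\log k)$ noisy labels recover the Bayes classifier at *every* point in polynomial time. This holds on every weighted graph, regardless of its size. For deterministic labels, any spectral cutoff above $2\alpha$ suffices, and only $e^{O(k)}$ smooth labelings exist. Both thresholds, $2/3$ and $2\alpha$, are sharp. Under aggregate smoothness, in contrast, an error floor persists even when $k=1$.

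## 1. Introduction

Graph-based semi-supervised learning (SSL) compensates for having few labels by using a graph on all the data. Consider $n$ points $\mathcal X$ joined by weighted edges, where a point $x$ produces a label from $p(Y\mid x)$. We see the graph and $m\ll n$ labels, and must classify all the points.

The graph is tied to the labels by a smoothness assumption. Most analyses use an *aggregate* one, such as a small cut. Fang et al. (2014) advocated a *pointwise* one: the label of each point should be statistically indistinguishable from the label of a random point close to it. Their evidence for its advantage was empirical, since their error bound does not compare the two assumptions. This leaves two questions.

- Does smoothness at every point make it possible to be correct at every point? (Q1)
- If so, which property of the graph controls the number of labels needed? (Q2)

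**Aggregate smoothness leaves a floor.** Existing cut-based bounds contain a term that grows with the cut (Johnson & Zhang, 2007; HaoChen et al., 2021; Oberman, 2026). Such a term is unavoidable, because a few arbitrary points can be relabeled at little aggregate cost.

**Pointwise smoothness removes it.** Let $\alpha$ be the smoothness level, and let $k$ be the number of Laplacian eigenvalues below a cutoff $\lambda$. The table gives the mass of points that remain wrong after $O(k\log k)$ labels.

| Assumption | Remaining error |
|---|---|
| Aggregate | $\Omega(\alpha/\lambda)$ in the worst case |
| Pointwise (estimating $p(Y\mid x)$ to fixed accuracy) | $O(e^{-\Omega(\lambda/\alpha)})$ |
| Pointwise, likeliest label has probability $\ge 2/3+\beta$, $\lambda\ge C_\beta\alpha$ | zero |
| Pointwise, deterministic labels, $\lambda\ge(2+\beta)\alpha$ | zero |

Here $\beta>0$ is any constant. We assume nothing about degrees, class balance, manifolds or clusters, and we need no gap between consecutive eigenvalues.

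**Our proposal.** Spectral methods alone are inexact, since a smooth labeling need not lie in the span of the low eigenvectors. However, pointwise smoothness can be applied to the *current set of mistakes*, however small that set is. We use this to shrink the set geometrically until it is empty, with a label budget that does not grow with the number of rounds.

**Our contributions.**

- We prove exact recovery in polynomial time from $O(k\log k)$ labels, answering Q1 and Q2 (Sect. 3).
- We show that there are only $e^{O(k)}$ smooth labelings, and give error and robustness bounds (Sect. 4).
- We show that both thresholds are sharp, and that the label budget is optimal among i.i.d. designs (Sect. 5).

All proofs are in the supplement that follows the references.

## 2. Smoothness Framework

We adopt the data closeness model and the indistinguishability requirement of Fang et al. We do not need their particular mixture model, and our algorithms differ from theirs.

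### 2.1. Data Closeness

**Graph.** Let $W$ be a symmetric nonnegative matrix on $\mathcal X$, with loops allowed and degrees $Z_x=\sum_zW_{xz}>0$. A close pair $(X,X')$ has law proportional to $W$, with marginal $p(x)\propto Z_x$. Put $Q_{xz}=W_{xz}/Z_x$ and $L=I-Q$.

We write $\mathbb E_p$ for the average over $p$, and use
$$\langle f,g\rangle=\mathbb E_p[fg],\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\mathbb E_p|f|.$$
Matrices and operators carry the operator norm. We set $a_+=\max(a,0)$, $\operatorname{sign}(0)=1$ and $p_{\min}=\min_xp(x)$.

**Spectrum.** The Laplacian $L$ is self-adjoint, with energy
$$\mathcal E(f)=\langle f,Lf\rangle=\tfrac12\mathbb E\,(f(X)-f(X'))^2 .$$
Let $0=\lambda_1\le\dots\le\lambda_n$ be its eigenvalues and $\phi_i$ its orthonormal eigenfunctions. For $\lambda>0$, define
$$k=k(\lambda)=\#\{i:\lambda_i<\lambda\}.$$

### 2.2. Label Coupling

We take labels in $\{\pm1\}$ and return to multiple classes in Sect. 3.2. Each query at $x$ returns an independent draw from $p(Y\mid x)$. Let $\eta(x)=\mathbb E[Y\mid X=x]$, and let $y=\operatorname{sign}\eta$ be the Bayes classifier. The error of a prediction is $\operatorname{err}(\hat y)=p(\hat y\ne y)$.

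The label of a random point close to $x$ has mean $Q\eta(x)$. Its total variation distance from the label of $x$ is therefore
$$c(x)=\tfrac12|L\eta(x)|.$$

**DEFINITION 1 (SMOOTHNESS):** The labels are *pointwise $\alpha$-smooth* if $c(x)\le\alpha$ for all $x$, and *aggregate $\alpha$-smooth* if $\mathbb E_pc\le\alpha$. They have *confidence* $\gamma$ if $p(Y=y(x)\mid x)\ge\gamma$ for all $x$. They are *deterministic* if $\eta=y$. ■

For deterministic labels, $c(x)$ is the fraction of the edge weight at $x$ that leads to the other class. Thus $\mathbb E_pc$ is the fraction of all edge weight that is cut.

Pointwise smoothness gives the Bayes classifier a margin everywhere. For a self-adjoint operator $J$, define
$$\mathcal S(J)=\{y\in\{\pm1\}^{\mathcal X}:\ y(x)\,(Jy)(x)\ge1\ \text{ for all }x\}.$$

**PROPOSITION 1 (MARGIN):** Let the labels be pointwise $\alpha$-smooth, with $\alpha>0$.

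(a) If they are deterministic and $\lambda>2\alpha$, then $y\in\mathcal S(J)$ for
$$J=(\lambda I-L)/(\lambda-2\alpha).\tag{1}$$

(b) If they have confidence $2/3+\beta$, where $0<\beta\le1/3$, then $y(x)(Ty)(x)\ge2\beta$ for all $x$, where
$$T=\exp\!\big(-\tfrac{\beta}{2\alpha}L\big).\tag{2}$$
Equivalently, $y\in\mathcal S(T/\beta-I)$. ■

## 3. Constraint-based Exact Learning

A component of tiny mass is rarely hit by samples from $p$. For exact recovery we therefore draw the labeled points i.i.d. from a distribution computed from the graph alone. Throughout, $\delta\in(0,1/2]$ is the failure probability.

### 3.1. Probabilistic Labels

**Labeled points.** Let $\Phi(x)=(\phi_1(x),\dots,\phi_k(x))^\top$, with Euclidean length $|\Phi(x)|$. Draw $X_1,\dots,X_m$ from $q(x)=p(x)|\Phi(x)|^2/k$, and query their labels $Y_i$. We summarize the labels by one $k\times k$ matrix $\hat K$, which estimates $K(\eta)$:
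$$\hat K=\frac km\sum_{i=1}^mY_i\frac{\Phi(X_i)\Phi(X_i)^\top}{|\Phi(X_i)|^2},\qquad K(f)=\mathbb E_p[f\,\Phi\Phi^\top].$$

**Unlabeled points.** We add the smoothness constraint at each point. For a tolerance $\epsilon$, this gives the convex set
$$\mathcal C=\{f:\ \|f\|_\infty\le1,\ \ \|Lf\|_\infty\le2\alpha,\ \ \|K(f)-\hat K\|\le\epsilon\}.\tag{3}$$

**Class prediction.** Start from $\hat y_0\equiv1$. For $j=1,\dots,\lceil\log_2(1/p_{\min})\rceil+1$, set
$$f_j\in\arg\min_{f\in\mathcal C}\ \mathbb E_p\big(\tfrac13-\hat y_{j-1}f\big)_+,\qquad \hat y_j=\operatorname{sign}\big(T\operatorname{sign}f_j\big).\tag{4}$$

**THEOREM 2 (EXACT RECOVERY):** On any graph, let the labels be pointwise $\alpha$-smooth with confidence $2/3+\beta$. Take
$$\lambda\ge10^4\alpha/\beta^3,\qquad \epsilon=\beta/40,\qquad m\ge3k\epsilon^{-2}\ln(2k/\delta).$$
With probability at least $1-\delta$, the last iterate of Eq. 4 equals the Bayes classifier at every point. ■

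Intuitively, a function in $\mathcal C$ can still be far from $\eta$ on some set, but the random walk must leave that set quickly. Diffusing by $T$ thus erases most of the mistakes, while the margin protects the correct labels.

### 3.2. Deterministic Labels

For deterministic labels, a different procedure works at every cutoff $\lambda>2\alpha$.

**Decoding.** Split a self-adjoint $J$ into its positive and negative parts, $J=J_+-J_-$, and write $M=J_+$. For a function $b$, define
$$\operatorname{Dec}(b)=\operatorname{sign}f,\qquad f\in\arg\min_{\|f\|_\infty\le1}\ \tfrac12\langle f,J_-f\rangle-\langle b,f\rangle,\tag{5}$$
with ties broken by a fixed rule. This convex program returns $y\in\mathcal S(J)$ when $b=My$. The labels are used only to estimate $My$.

For $J$ as in Eq. 1, let $\mu_i=(\lambda-\lambda_i)/(\lambda-2\alpha)$ for $i\le k$, and put
$$M_z=\sum_{i\le k}\mu_i\phi_i(z)\phi_i,\qquad \ell(z)=\|M_z\|^2,\qquad d=\mathbb E_p\ell=\operatorname{tr}M^2 .$$
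Then $Mf=\sum_zp(z)f(z)M_z$. Also $1\le d\le\rho^2k$, where $\rho=\lambda/(\lambda-2\alpha)$.

**Iterative algorithm.** Let $w=\lceil\log_2(d^2/\delta)\rceil+16$. Draw $m=\lceil128wd\rceil$ points from $p\ell/d$. Take from them consecutive batches $S_0,\dots,S_{w-1}$ of independent Poisson$(64d)$ sizes, and declare failure if the points run out.

Let $B_j=\{z:2^{j-w}<\ell(z)\le2^j\}$ and $\hat y_0\equiv1$. For $j=1,\dots,w+\lceil\log_2(1/p_{\min})\rceil$, set
$$\hat y_j=\operatorname{Dec}\Big(M\hat y_{j-1}+\sum_{z\in S_{j\bmod w}\cap B_j}\frac{y(z)-\hat y_{j-1}(z)}{64\,\ell(z)}\,M_z\Big),\tag{6}$$
where sampled points are counted with multiplicity.

**THEOREM 3 (SHARP CUTOFF):** On any graph, let the labels be deterministic and pointwise $\alpha$-smooth, and let $\lambda>2\alpha$. The procedure uses $O(\rho^2k\log(\rho k/\delta))$ labels. With probability at least $1-\delta$, its last iterate equals $y$ at every point. ■

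**Multiple classes.** Define $c(x)$ by total variation as before, and encode the classes $\mathcal Y$ with $\lceil\log_2|\mathcal Y|\rceil$ bits. Each bit inherits the smoothness and the confidence. Both theorems therefore extend, using one common sample, after dividing $\delta$ by the number of bits.

**Efficiency.** Each procedure needs one eigendecomposition and logarithmically many convex programs. As usual, we count these as polynomial-time operations.

### 3.3. Discussion: Comparison to Existing Results

First, earlier exact recovery results on general graphs rely on other quantities. The query bound of Dasarathy et al. (2015) grows with the number of points on the class boundary, which here can be all $n$ points. Sampling theory recovers signals that lie exactly in the span of $k$ eigenvectors. In particular, Puy et al. (2018) use $O(k\log k)$ samples from the distribution $q$ that we borrow. A pointwise smooth labeling can have components along all $n$ eigenvectors.

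Second, pointwise smoothness is more general than a partition into $k$ clusters of constant label, as in the cluster assumption (Rigollet, 2007). On $\{\pm1\}^h$, let a step flip each coordinate independently with probability $\alpha\le1/4$. Every coordinate is a pointwise $\alpha$-smooth labeling, and $k(3\alpha)=h+1$. Yet these labelings jointly separate all $2^h$ points.

Third, the closest work studies the deterministic condition on special graphs. On the hypercube it is bounded sensitivity. Gopalan et al. (2016) count such functions and correct them by diffusion and rounding, which anticipates Proposition 1(b) and the last step of Eq. 4. For Max-Cut, the analogous condition is the local stability of Bilu et al. (2013). They treat dense, metric and expanding instances, and their argument for expanders contains a one-eigenvalue analogue of $\lambda>2\alpha$. On general graphs, subspace enumeration (Kolla, 2011; Arora et al., 2010) finds *approximate* solutions in time exponential in $k$.

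Finally, we use several standard ideas. Eq. 5 is a convex–concave splitting (Yuille & Rangarajan, 2003), and Proposition 5(a) uses De Giorgi's level-set iteration. Theorem 4(b) follows the strategy of Karger (1993), with a sampler inspired by stochastic localization (El Alaoui et al., 2022).

## 4. Theoretical Analysis

**Number of smooth labelings.** A graph with $k$ zero eigenvalues has exactly $2^k$ labelings with no cut edge. This fact has a robust form.

**THEOREM 4 (COUNTING):** For every self-adjoint $J$:

(a) $|\mathcal S(J)|\le\exp(2\operatorname{tr}J_+)$. In particular, for $\lambda>2\alpha$, every graph has at most $e^{2\rho k}$ deterministic pointwise $\alpha$-smooth labelings.

(b) A randomized polynomial-time algorithm, using no labels, outputs each $y\in\mathcal S(J)$ with probability at least $\exp(-260\operatorname{tr}J_+^2)$. ■

For example, there are at most $e^{4k(4\alpha)}$ such labelings. Repeating (b) lists them all with high probability in $e^{O(k(4\alpha))}$ runs.

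The theorem also strengthens the result of Bilu et al. on dense graphs. Their locally stable cuts satisfy $-y(x)(Qy)(x)\ge\sigma>0$ for all $x$. When $Q_{xz}\le C/n$, they bound the number of these cuts, and the time to find them, by $n^{O(C^2/\sigma^2)}$. Take $J=-2Q/\sigma-I$. Since $\operatorname{tr}Q^2\le C$ and $(2a-1)_+\le\min(a^2,2|a|)$, the number is at most $e^{2C/\sigma^2}$, independently of $n$. Listing takes $e^{O(C/\sigma^2)}$ runs.

**Error.** We next drop, in turn, the confidence assumption and the freedom to choose the labeled points.

**PROPOSITION 5 (ERROR):**

(a) Let the labels be pointwise $\alpha$-smooth, with no assumption on confidence. Let $\theta\in(0,1]$, $\epsilon=\theta/16$ and $m\ge3k\epsilon^{-2}\ln(2k/\delta)$. With probability at least $1-\delta$, the set $\mathcal C$ is nonempty and every $f\in\mathcal C$ satisfies
$$p(|f-\eta|>\theta)\le4^{-\lfloor\theta^3\lambda/(4096\alpha)\rfloor}.$$

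(b) Let $y$ be any deterministic labeling, smooth or not. Draw $X_i$ i.i.d. from $p$, and let $\hat y=\operatorname{Dec}(\frac1m\sum_iY_iM_{X_i})$. For $0\le\alpha<\lambda/2$,
$$\mathbb E\operatorname{err}(\hat y)\le\frac{2\rho^2k}{m}+\frac{8\,\mathbb E_p(c-\alpha)_+}{\lambda-2\alpha}.$$

(c) Let the labels be as in Theorem 2, and draw $X_i$ i.i.d. from $p$. Let $\hat y$ minimize the training error over $\mathcal S(T/\beta-I)$. With probability at least $1-\delta$,
$$\operatorname{err}(\hat y)\le\frac{18}{m}\Big(\frac2\beta\,k\big(\tfrac{2\alpha}\beta\ln\tfrac1\beta\big)+\ln\frac1\delta\Big).\quad■$$

Part (b) locates the source of the aggregate floor. With $\alpha=0$, it gives the familiar floor $O(\mathbb E_pc/\lambda)$. With $\alpha=\lambda/4$, it shows that only points with $c(x)>\lambda/4$ contribute. The learner need not know $\alpha$ here, since $\alpha$ only rescales the objective in Eq. 5.

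**Robustness.** Consider the perturbation model of Fang et al., in which each weight changes by a factor of at most $s$. For deterministic labels, $c$ grows by a factor of at most $s^2$. By the min–max principle, each eigenvalue shrinks by a factor of at most $s^2$. Hence, if $\lambda>2s^4\alpha$, Theorem 3 applies to the perturbed graph with parameters $(s^2\alpha,\lambda/s^2)$ and no larger $k$. Recovery remains exact.

## 5. Tightness

The following bounds hold without any restriction on computation.

**PROPOSITION 6 (LOWER BOUNDS):** In (a)–(c), fix any label budget $m$. There is a graph on which every learner, even an adaptive one, incurs the stated expected error for some labels of the stated kind.

(a) *Aggregate smoothness.* For $0<\alpha\le\lambda\le1$, we can have $k(\lambda)=1$, deterministic aggregate $\alpha$-smooth labels, and error at least $\alpha/(16\lambda)$.

(b) *Cutoff $2\alpha$.* For $0<\alpha\le1/2$, we can have $k(2\alpha)\le2$, deterministic pointwise $\alpha$-smooth labels, and error at least $1/12$. The graph has at least $2^{n-2}$ such labelings.

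(c) *Confidence $2/3$.* For $0<\alpha\le1/9$, we can have $k(2/5)\le2$, pointwise $\alpha$-smooth labels of confidence $2/3$, and error at least $e^{-O(1/\alpha)}$.

(d) *Label budget.* On a graph of $k$ disjoint edges, exact recovery with probability $3/4$ needs $k$ labels. It needs $\Omega(k\log k)$ labels if the points are drawn i.i.d. from any fixed distribution. ■

Thus Theorems 3 and 4 have no analogue at $\lambda=2\alpha$. Theorem 2 fails at confidence $2/3$, however large $\lambda/\alpha$ is. Part (c) also shows that the exponential form of Proposition 5(a) cannot be improved.

## 6. Conclusion

Pointwise smoothness permits correct prediction at every point, with a label budget controlled by the number of small eigenvalues. Aggregate smoothness does not. We identified the spectral cutoff and the label confidence at which exact recovery begins. Our results take the graph as given, and their optimality is in the worst case over graphs with a given $k$. Whether adaptive queries can reduce $k\log k$ to $O(k)$ remains open.

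## Supplement: Proofs

For each iterative procedure, we write $r_j=\operatorname{err}(\hat y_j)$. Note that $r_j<p_{\min}$ forces $\hat y_j=y$.

### A. Proof of Proposition 1

(a) For deterministic labels, $Ly=2cy$. Hence
$$y\cdot Jy=\frac{\lambda-2c}{\lambda-2\alpha},\tag{7}$$
which is at least $1$ wherever $c\le\alpha$.

(b) The operators $e^{-tL}$ are Markov, so they do not increase $\|\cdot\|_\infty$. Since
$$\eta-T\eta=\int_0^{\beta/(2\alpha)}e^{-tL}L\eta\,dt,$$
we have $\|\eta-T\eta\|_\infty\le\beta$.

The confidence assumption says that $y\eta\in[\frac13+2\beta,1]$. With $a=\frac23+\beta\le1$, this gives $\|\eta-ay\|_\infty\le\frac13-\beta$. Therefore, at every point,
$$a\,y\cdot Ty\ \ge\ y\eta-\beta-(\tfrac13-\beta)\ \ge\ 2\beta.\qquad∎$$

### B. Proofs of Theorem 2 and Proposition 5(a)

**Feasibility.** We use the matrix Bernstein inequality (Tropp, 2012). Let $A_i$ be independent, centered, symmetric $k\times k$ matrices with $\|A_i\|\le R$ and $\|\sum\mathbb EA_i^2\|\le V$. Then
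$$\Pr\Big(\big\|\sum A_i\big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).$$

Each matrix $kY_i\Phi(X_i)\Phi(X_i)^\top/|\Phi(X_i)|^2$ has mean $K(\eta)$, norm $k$ and second moment $kI$. After centering, we may take $R=2k$, $V=mk$ and $t=m\epsilon$. For $\epsilon\le3/4$, we obtain
$$\Pr(\|\hat K-K(\eta)\|\ge\epsilon)\le2k\,e^{-m\epsilon^2/(3k)}\le\delta .$$
Thus $\eta\in\mathcal C$ with probability at least $1-\delta$. We assume this event for the rest of the section.

**LEMMA 7 (RESIDUALS):** Let $f\in\mathcal C$ and $u=f-\eta$. For every function $v$,
$$\|uv\|\le\Big(2\epsilon+\sqrt{8\alpha/\lambda}\Big)\|v\|+4\sqrt{\mathcal E(v)/\lambda}.\quad■$$

*Proof.* Let $P$ project onto the span of $\phi_1,\dots,\phi_k$, so that $\|(I-P)g\|^2\le\mathcal E(g)/\lambda$ for all $g$. We have $|u|\le2$, $|Lu|\le4\alpha$ and $\|K(u)\|\le2\epsilon$. The matrix $K(u)$ represents the operator $v\mapsto P(uPv)$. Hence
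$$\|P(uv)\|\le\|P(uPv)\|+\|u(I-P)v\|\le2\epsilon\|v\|+2\sqrt{\mathcal E(v)/\lambda}.$$

Next, let primes denote values at $X'$ and unprimed symbols values at $X$. We have the identity
$$(uv-u'v')^2=(uv^2-u'v'^2)(u-u')+uu'(v-v')^2 .$$
Taking half its expectation gives
$$\mathcal E(uv)\le\langle uv^2,Lu\rangle+4\mathcal E(v)\le8\alpha\|v\|^2+4\mathcal E(v).$$
So $\|(I-P)(uv)\|\le\sqrt{8\alpha/\lambda}\,\|v\|+2\sqrt{\mathcal E(v)/\lambda}$. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 2.** Fix a round $j$. Let $u=f_j-\eta$, $s=\operatorname{sign}f_j$ and $D=\{s\ne y\}$.

*Step 1: $p(D)\le5r_{j-1}$.* The function $\eta$ is feasible in Eq. 4. Its loss is zero where $\hat y_{j-1}=y$, and at most $4/3$ elsewhere. So $f_j$ has average loss at most $\frac43r_{j-1}$, and Markov's inequality gives $p(\hat y_{j-1}f_j\le0)\le4r_{j-1}$. Every point of $D$ lies in this set or in $\{\hat y_{j-1}\ne y\}$.

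*Step 2: $\|T(ug)\|\le\frac\beta{10}\|g\|$ for all $g$.* By the spectral theorem,
$$\mathcal E(Tg)\le\max_{t\ge0}\big(te^{-\beta t/\alpha}\big)\|g\|^2=\frac{\alpha}{e\beta}\|g\|^2.$$
Apply Lemma 7 to $v=Tg$. Since $\sqrt{8\beta}+4/\sqrt e\le5$ and $\alpha/(\beta\lambda)\le(\beta/100)^2$,
$$\|u\,Tg\|\le\Big(\frac\beta{20}+5\sqrt{\frac{\alpha}{\beta\lambda}}\Big)\|g\|\le\frac\beta{10}\|g\|.$$
The adjoint of $g\mapsto u\,Tg$ is $g\mapsto T(ug)$, and it has the same norm.

*Step 3: contraction.* On $D$ we have $yf_j\le0$ and $y\eta\ge\frac13$, so $|u|\ge\frac13$. We can therefore write $y-s=ug$ with $|g|\le6\cdot\mathbf 1_D$.

Wherever $\hat y_j\ne y$, we have $y\cdot Ts\le0$. Proposition 1(b) then gives $|T(y-s)|\ge2\beta$ at that point. Consequently,
$$r_j\le\frac{\|T(ug)\|^2}{4\beta^2}\le\frac{36}{400}\,p(D)\le0.45\,r_{j-1}.$$
Since $r_0\le1$, the last iterate has error below $p_{\min}$. ∎

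**Proof of Proposition 5(a).** We may assume $\lambda\ge4096\alpha/\theta^3$, as the bound is otherwise trivial. Then $2\epsilon+\sqrt{8\alpha/\lambda}\le\theta/4$.

Let $u=f-\eta$, take $\tau\ge\theta/2$, and put $v=(|u|-\tau)_+$. As $v$ is a convex 1-Lipschitz function of $u$, we have $Lv\le|Lu|\le4\alpha$. Thus $\mathcal E(v)\le4\alpha\|v\|_1$. Also $\|uv\|\ge\frac\theta2\|v\|$. Lemma 7 now yields
$$\|v\|^2\le a\|v\|_1,\qquad a=\frac{1024\,\alpha}{\theta^2\lambda}.$$
By Cauchy–Schwarz, $\|v\|^2\le a^2p(|u|>\tau)$. Markov's inequality gives
$$p(|u|>\tau+2a)\le\tfrac14\,p(|u|>\tau).$$
Apply this $\lfloor\theta/(4a)\rfloor$ times, starting from $\tau=\theta/2$. ∎

### C. Proofs of Theorem 3 and Proposition 5(b)

**LEMMA 8 (DECODING):** Let $J$ be self-adjoint, $y\in\{\pm1\}^{\mathcal X}$ and $\omega=(1-y\cdot Jy)_+$. For every function $\xi$,
$$p\big(\operatorname{Dec}(My+\xi)\ne y\big)\le4\,\mathbb E_p(|\xi|-\tfrac12)_++4\,\mathbb E_p\omega\le2\|\xi\|^2+4\,\mathbb E_p\omega.\quad■$$

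*Proof.* Let $F$ be the objective in Eq. 5 with $b=My+\xi$. Let $f$ be its minimizer, and put $v=y-f$. Then $v=y|v|$ and $|v|\le2$. By convexity,
$$0\ge F(f)-F(y)\ge\langle b-J_-y,v\rangle=\langle Jy+\xi,v\rangle\ge\mathbb E_p\big[|v|(1-\omega-|\xi|)\big].$$
Rearranging,
$$\tfrac12\|v\|_1\le\mathbb E_p\big[|v|(|\xi|-\tfrac12+\omega)\big]\le2\,\mathbb E_p(|\xi|-\tfrac12)_++2\,\mathbb E_p\omega .$$
Every misclassified point has $|v|\ge1$, which proves the first inequality. The second follows from $(a-\frac12)_+\le a^2/2$. ∎

**Proof of Proposition 5(b).** The vector $\frac1m\sum_iY_iM_{X_i}$ has mean $My$ and total variance at most $d/m$. By Eq. 7, $\omega=2(c-\alpha)_+/(\lambda-2\alpha)$. Apply Lemma 8. ∎

**Proof of Theorem 3.** The total batch size is Poisson$(64wd)$. It exceeds $m$ with probability at most $e^{-64wd/3}\le\delta/2$. It therefore suffices to bound the failure probability by $\delta/2$ with an unlimited supply of points.

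Each batch is then a Poisson process of intensity $64p\ell$. Rounds that share a batch use disjoint sets $B_j$. Hence the samples used in different rounds are independent.

*One round.* Condition on the rounds before $j$. Write $r=r_{j-1}$ and $u=y-\hat y_{j-1}$, so that $\|u\|_1=2r$ and $\|u\|^2=4r$. Write the argument of Dec in Eq. 6 as $My+\xi$. Then
$$\mathbb E\xi=-M(u\mathbf 1_{\ell\le2^{j-w}})-M(u\mathbf 1_{\ell>2^j}),\qquad \mathbb E\|\xi-\mathbb E\xi\|^2=\frac{\|u\mathbf 1_{B_j}\|^2}{64}\le\frac r{16}.$$
We bound the first bias term by the triangle inequality, and the second using $\|M\|^2\le d$:
$$\|M(u\mathbf 1_{\ell\le2^{j-w}})\|\le2r\cdot2^{(j-w)/2},\qquad \|M(u\mathbf 1_{\ell>2^j})\|^2\le4d\,p(\ell>2^j).$$
Lemma 8, with $\omega=0$, gives
$$\mathbb E[r_j\mid\text{past}]\le\frac r8+16\cdot2^{j-w}r^2+16d\,p(\ell>2^j).\tag{8}$$

*All rounds.* Let $G_j$ be the event that $2^ir_i\le2^{w-8}$ for all $i\le j$. The event $G_0$ always holds. On $G_{j-1}$, the middle term of Eq. 8 is at most $r/8$. Put $a_0=r_0\le1$ and $a_j=2^j\,\mathbb E[r_j\mathbf 1_{G_{j-1}}]$. Then
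$$a_j\le\tfrac12a_{j-1}+16d\,2^jp(\ell>2^j).$$
Since $\sum_{j\ge1}2^jp(\ell>2^j)\le2\,\mathbb E_p\ell=2d$, summing over the rounds gives
$$\sum_ja_j\le2+64d^2\le66d^2 .$$
By Markov's inequality, the probability that some $G_j$ fails is at most $2^{8-w}\sum_ja_j\le\delta/2$. Otherwise, the last iterate has error at most $2^{-8}p_{\min}$. ∎

### D. Proofs of Theorem 4 and Proposition 5(c)

Assume that $\mathcal S=\mathcal S(J)$ is nonempty. Standard Gaussian vectors are taken with respect to $\langle\cdot,\cdot\rangle$.

**Proof of Theorem 4(a).** Let $y,y'\in\mathcal S$ differ exactly on $D$, and put $u=y'-y$. On $D$ we have $u=2y'=-2y$. Therefore
$$\langle u,Ju\rangle=2\,\mathbb E_p\big[\mathbf 1_D\,(y'\cdot Jy'+y\cdot Jy)\big]\ge4p(D)=\|u\|^2 .$$
With $A=M^{1/2}$, it follows that
$$\|A(y'-y)\|\ge\|y'-y\|.\tag{9}$$

Now let $y$ be uniform on $\mathcal S$, and let $g$ be an independent standard Gaussian. Define
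$$O_t=\sqrt t\,Ay+g,\qquad V(t)=\mathbb E\big\|Ay-\mathbb E[Ay\mid O_t]\big\|^2 .$$
The I-MMSE identity (Guo et al., 2005) states that $\frac d{dt}I(Ay;O_t)=\frac12V(t)$. By Eq. 9, $A$ is injective on $\mathcal S$, so the mutual information tends to $\ln|\mathcal S|$ as $t\to\infty$. Hence
$$\ln|\mathcal S|=\tfrac12\int_0^\infty V(t)\,dt .$$

Draw $y'$ from the posterior given $O_t$, conditionally independently of $y$, and put $u=y'-y$. We express $V(t)$ in two ways. First, by Eq. 9,
$$V(t)=\tfrac12\mathbb E\|Au\|^2\ge\tfrac12\mathbb E\|u\|^2 .$$
Second, the Jacobian of $o\mapsto\mathbb E[Ay\mid O_t=o]$ is $\sqrt t\operatorname{Cov}(Ay\mid O_t=o)$. Gaussian integration by parts gives $\mathbb E\langle g,Ay'\rangle=\sqrt t\,V(t)$, while $\mathbb E\langle g,Ay\rangle=0$. With $G=Ag$, we get
$$V(t)=t^{-1/2}\,\mathbb E\langle G,u\rangle .$$

Subtract the first relation from twice the second, and use $u(x)\in\{0,-2y(x)\}$:
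$$V(t)\le\mathbb E\Big[\frac{2\langle G,u\rangle}{\sqrt t}-\frac{\|u\|^2}2\Big]\le\sum_xp(x)\,\mathbb E\Big(\frac{-4y(x)G(x)}{\sqrt t}-2\Big)_+ .$$
We have $\int_0^\infty(4a/\sqrt t-2)_+\,dt=8a_+^2$, and the variable $y(x)G(x)$ is symmetric. Thus
$$\int_0^\infty V(t)\,dt\le4\,\mathbb E\|G\|^2=4\operatorname{tr}M .$$
This proves the general bound. For $J$ as in Eq. 1, $\operatorname{tr}M\le\rho k$. ∎

**Proof of Theorem 4(b).** Let $d=\operatorname{tr}M^2$. We have $d\ge1$, because $\langle y,Jy\rangle\ge1$ for $y\in\mathcal S$. Let $h$ be the least integer with $4^h\ge4d/p_{\min}$. Starting from $\hat y_{-1}=0$, the algorithm computes
$$o_j=\hat y_{j-1}+2^{-j}g_j,\qquad \hat y_j=\operatorname{Dec}(Mo_j),\qquad j=0,\dots,h,$$
with independent standard Gaussians $g_j$. It outputs $\hat y_h$. Let $\mathbb P$ be the law of $(o_j)$.

Fix $y\in\mathcal S$. Let $\mathbb P^*$ be the law obtained by using $o_j=y+2^{-j}g_j$ instead. Under $\mathbb P^*$, Lemma 8 applies with $\xi=2^{-j}Mg_j$, where $\mathbb E\|Mg_j\|^2=d$. Its second bound gives
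$$\mathbb P^*(\hat y_h\ne y)\le2d\,4^{-h}/p_{\min}\le\tfrac12 .$$
For $a\ge0$,
$$\sum_{j\ge0}4^j(2^{-j}a-\tfrac12)_+\le\sum_{j\ge0:\,2^j<2a}2^ja\le4a^2 .$$
So the first bound of Lemma 8 gives $\sum_j4^j\,\mathbb E^*r_j\le16d$. By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)=\sum_{j=0}^h\frac{4^j}2\,\mathbb E^*\|y-\hat y_{j-1}\|^2\le\frac12+8\sum_j4^j\,\mathbb E^*r_j\le\frac12+128d .$$
By data processing, this divergence is at least $\frac12\ln(1/\mathbb P(\hat y_h=y))-\ln2$. Hence $\mathbb P(\hat y_h=y)\ge e^{-260d}$. ∎

**Proof of Proposition 5(c).** The operator $T/\beta-I$ has $k'=k(\frac{2\alpha}\beta\ln\frac1\beta)$ positive eigenvalues, each at most $1/\beta$. By Proposition 1(b) and Theorem 4(a), the class contains $y$ and has at most $e^{2k'/\beta}$ members.

Fix a member $y'$ with $\operatorname{err}(y')=r$, and let
$$\Delta=\mathbf 1[Y\ne y(X)]-\mathbf 1[Y\ne y'(X)].$$
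The noise rate is at most $1/3$ at every point. Therefore
$$\mathbb E\,2^{\Delta/2}\le1-r+r\Big(\frac{\sqrt2}3+\frac{2}{3\sqrt2}\Big)\le1-\frac r{18}.$$
So $y'$ fits the sample at least as well as $y$ with probability at most $e^{-mr/18}$. A union bound finishes the proof. ∎

### E. Proof of Proposition 6

In (a)–(c), we place independent fair bits on $N\ge2m$ disjoint parts of the graph. Each bit affects only the label distributions in its own part, and it determines the Bayes label of one designated point there. The designated points have equal mass. At least half of the parts receive no query, and their bits remain uniform given everything observed. The expected error is therefore at least a quarter of the total designated mass.

(a) Take $W=Q=(1-\lambda)I+\frac\lambda n\mathbf 1\mathbf 1^\top$, so that $k(\lambda)=1$. For large $n$, give random labels to $N=\lfloor\alpha n/(2\lambda)\rfloor$ fixed points, and label the others $+1$. Then $\mathbb E_pc\le2\lambda N/n\le\alpha$. The designated mass is $N/n\ge\alpha/(4\lambda)$.

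(b) Take two hubs $a,b$, each with a loop of weight $(1-\alpha)N$. Add $N$ points, each with a loop of weight $1-2\alpha$ and an edge of weight $\alpha$ to each hub. Every labeling with $y(a)=1$ and $y(b)=-1$ is pointwise $\alpha$-smooth. The $N$ points have total mass $1/3$. Functions vanishing at both hubs satisfy $\mathcal E(f)=2\alpha\|f\|^2$, so $\lambda_3\ge2\alpha$ by the min–max principle.

(c) Let $h=\lceil1/\alpha\rceil$, and take two hubs $a,b$. Each of the $N$ parts has a designated center $z$ and two arms,
$$z,a_1,\dots,a_h,a\qquad\text{and}\qquad z,b_1,\dots,b_h,b.$$
Along each arm, starting from $z$, the edge weights are $\alpha,1,9,\dots,9^{h-1}$.

Fix $\eta(a)=\frac13$ and $\eta(b)=-\frac13$. If the bit of a part is $+1$, set
$$\eta(z)=\tfrac13,\qquad \eta(a_j)=\max\{\tfrac13,\,1-(j-1)\alpha\},\qquad \eta(b_j)=-\tfrac13 .$$
If it is $-1$, exchange the arms and negate the values. In both cases $|\eta|\ge\frac13$, so the confidence is $2/3$.

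We have $L\eta=0$ at the centers and the hubs. At an arm point, the walk moves to the center with probability at most $\alpha$, changing $\eta$ by $2/3$. Every other move changes $\eta$ by at most $\alpha$. Hence $|L\eta|\le2\alpha$.

To bound the spectrum, set $\psi(z)=1$, $\psi(a_j)=\psi(b_j)=3^{-j}$, and $\psi=0$ at the hubs. From any arm point, the walk moves toward the center with probability at most $1/10$. So $Q\psi\le\frac35\psi$ off the hubs. The restriction of $Q$ to the non-hub points thus has spectral radius at most $3/5$, and the min–max principle gives $\lambda_3\ge2/5$.

Finally, each center has degree $2\alpha$, and the edges of each part contribute at most $9^h$ to the sum of degrees. The designated mass is at least $2\alpha9^{-h}=e^{-O(1/\alpha)}$.

(d) Give both ends of each edge a common, independent, fair label. These labels are pointwise $0$-smooth. If some edge receives no query, the conditional probability of exact recovery is at most $1/2$. So $k$ labels are necessary.

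Under any fixed sampling distribution, at least $k/2$ edges have probability at most $2/k$. Let $k\ge4$ and $m\le\frac18k\ln k$. Each of these edges is missed with probability at least $e^{-4m/k}\ge k^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some edge is missed with probability at least $1-2/\sqrt k$. The success probability is then at most $\frac12+k^{-1/2}$, which is below $3/4$ for $k>16$. ∎
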